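# Evolution with frequency-dependent selection is as powerful as learning with membership queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaznatcheev extended Valiant's model of evolution by letting a population bias the challenges that its own members face. He proved that this makes one previously hard family of environments, Parity, adaptable-to. He then asked where the extended model lies between PAC learning and PAC learning with membership queries.

In this article, I answer that question. For any efficiently samplable distribution of challenges, the adaptable-to families are exactly those that are PAC-learnable with membership queries. For arbitrary families of distributions, they are exactly those learnable from correlational statistical queries together with membership queries. This second class omits some PAC-learnable families.

Provided that every individual challenge is rare, the full power is reached by uniformly random point mutations and the Moran process. The population may start at any genotype, and both selection and frequency dependence may be inverse-polynomially weak. Only the map from genotype to phenotype is tailored to the family. In particular, DNF formulas, decision trees and finite automata are adaptable-to by these dynamics under the uniform distribution.

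---

A population that helps to make its environment can also interrogate it. In Valiant's model [1], it cannot do this: selection reports only average performance against a fixed distribution of challenges. Feldman [2] showed that this model has the power of learning from correlational statistical queries (CSQ).

Kaznatcheev [3] introduced *extended algorithmic Darwinism*, in which a fraction $b$ of the challenges are shed by other organisms. His main theorem is that Parity becomes adaptable-to. Its proof uses the algebra of parity functions, double mutations, a population of size $\Theta(n^3)$ and very strong selection. He observed that PAC learning with membership queries (PAC + MQ) is an upper bound, and left the exact power of the model open.

I determine that power. Call a family of environments *diffuse* if, for some constant $c>0$, no challenge of length $n$ has probability above $2^{-cn}$. Call the dynamics *plain* if mutants differ from the resident at one uniformly random site, compete with it in a Moran process with selection strength $\beta$, and shed a verbatim copy of the first $n$ sites of their genome. Sections 1 and 2 give the full definitions.

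**Theorem 1.** *A family of environments is adaptable-to under extended algorithmic Darwinism if and only if it is (CSQ + MQ)-learnable.*

*If such a family is diffuse, then for every $b\in(0,1/2]$ and $\beta\in(0,1]$ it is adaptable-to by plain dynamics from every initial genotype. The number of birth-death events is polynomial in $n$, the size of the ideal function, $1/\epsilon$, $\ln(1/\delta)$, $1/b$ and $1/\beta$.*

**Corollary 2.** *Over a fixed polynomial-time samplable distribution, a class is adaptable-to if and only if it is PAC-learnable with membership queries over that distribution. Over the uniform distribution, Parity, DNF formulas, decision trees and deterministic finite automata are all adaptable-to by plain dynamics.*

The examples use the polynomial-time membership-query learners for DNF formulas [4], decision trees [5] and automata [6]. Without ecology, all of these families are hard because they contain superpolynomially many parities [7]. Even monotone DNF has recently been shown to be hard in that setting [8].

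The substance of Theorem 1 is its second half, since the first half is easy once arbitrary mutation and selection rules are allowed. I build the representation in Section 3 and analyze it in Section 4. The quantitative result, Theorem 5, also shows that adaptation persists, and that three individuals suffice under strong selection. Section 5 proves two limits. Ecology does not capture all of PAC learning when the distribution is unknown, and Theorem 5 fails without its assumption that challenges are rare.

Several ideas come from earlier work. Storing a learner's computation in the genotype is due to Feldman [2], whose mutation operator carries out the computation. Here the mutation operator is fixed and blind. Computing by random motion among barriers is Bennett's idea [9], and recovery from an arbitrary state is self-stabilization in the sense of Dijkstra [10]. I also use the Boltzmann form of mutation-limited equilibria, emphasized by Sella and Hirsh [11].

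There are two other related lines of work. Replicator dynamics can simulate Turing machines [12], but that result concerns infinite populations and freely designed payoffs, whereas the payoffs here come from an unknown environment. Coevolution has also been used as a heuristic for active learning [13].

## 1 Extended algorithmic Darwinism: environments and queries

**Environments ($D,f$) and abiotic fitness ($w$):** An environment is a distribution $D$ on $\{0,1\}^n$ together with an ideal function $f:\{0,1\}^n\to\{0,1\}$. A phenotype is a Boolean function $g$ on the same domain. Write
$$w(g)=\Pr_{u\sim D}[g(u)=f(u)],\qquad \kappa=\max_u D(u).$$

**Frequency-dependent fitness ($\omega$):** A development map assigns a phenotype $g_x$ to each genotype $x$. If the other individuals have type distribution $\rho$, they shed challenges from a distribution $D_B(\rho)$. Following [3],
$$\omega_x(\rho)=(1-b)\,w(g_x)+b\Pr_{u\sim D_B(\rho)}[g_x(u)=f(u)].\tag{1}$$
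Selection sees these values only to within a tolerance $\alpha$. As is usual for statistical queries, errors within the tolerance are arbitrary and may depend on the history.

**Adaptable-to families:** A general dynamic consists of a value of $b$, a polynomial-time development map, a polynomial-time sampler for $D_B$, and a randomized polynomial-time rule that initializes and updates the population. The rule receives information about the environment only through approximate values of (1).

A family is *adaptable-to* if some dynamic, in each of its environments, reaches a genotype with $w(g_x)\ge1-\epsilon$ with probability at least $1-\delta$. Time, population size, genome length and $1/\alpha$ must be polynomial in $n$, the size of $f$, $1/\epsilon$ and $\ln(1/\delta)$.

**Queries (CSQ and MQ):** A *membership query* at $u$ returns $f(u)$. A *fitness query* on a circuit $g$ returns $w(g)$ to within a tolerance $\tau$. Fitness queries are the correlational statistical queries of [14] with Boolean query functions. Real-valued queries reduce to them by averaging over thresholds.

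A family is *(CSQ + MQ)-learnable* if an algorithm using both kinds of query outputs a circuit $h$ with $w(h)\ge1-\epsilon$ with probability at least $1-\delta$. Its running time and $1/\tau$ must be polynomial in the same parameters.

**Proposition 3.** *A family is adaptable-to if and only if it is (CSQ + MQ)-learnable.*

*Proof.* The forward direction refines the upper bound in [3]. A learner obtains the first term of (1) from a fitness query. It estimates the second by sampling $D_B(\rho)$ and making membership queries. It can therefore simulate a dynamic with accuracy $\epsilon/2$ and failure probability $\delta/2$, with all estimates valid except with probability $\delta/2$. It then tests every phenotype that appeared, with tolerance $\epsilon/4$, and outputs the best.

Conversely, take $b=1/2$. Let a genotype contain a learner's state, a circuit $g$ that it expresses, and a challenge $q$ that it sheds. A monomorphic population has fitness $(w(g)+\mathbf 1[g(q)=f(q)])/2$. Changing $g$ at $q$ alone changes this by at least $1/2$, in a direction that reveals $f(q)$. Then $w(g)$ follows by subtraction. An unrestricted update rule can thus answer both kinds of query, run the learner and express its output. □

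## 2 Algorithm: point mutations and the Moran process

The rule in the last proof does all of the learning itself. From here on, I allow only plain dynamics.

**Signals ($z$) and games ($G$):** Genotypes are all strings in $\{0,1\}^m$, with $m\ge n$. An individual of type $x$ sheds its first $n$ sites, which I call its *signal* $z(x)$. Put
$$G_{xy}=\mathbf 1[g_x(z(y))=f(z(y))].$$
This is the identity ecology of [3] if challenges are padded to length $m$ with bits that $f$ and all phenotypes ignore.

**Gain function ($\gamma$):** The population has $M$ individuals, who do not interact with themselves. With $k$ mutants of type $y$ among residents of type $x$, the difference $\omega_y-\omega_x$ is
$$\gamma(k)=(1-b)\big(w(g_y)-w(g_x)\big)+\frac{b\,\Gamma(k)}{M-1},\tag{2}$$
where
$$\Gamma(k)=(G_{yy}-G_{xy})(k-1)+(G_{yx}-G_{xx})(M-k)+G_{xx}-G_{xy}.$$
The last term of (2) has absolute value at most $b$. If $z(x)=z(y)$, it equals the constant $b(G_{yy}-G_{xx})$.

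**Contests and fixation ($\phi$):** In a birth-death event, a parent is chosen with probability proportional to $e^{\beta\omega}$, and its offspring replaces a uniformly chosen individual. A *contest* starts at $k=1$ and ends at $k\in\{0,M\}$. Given that $k$ changes, it increases with probability $\sigma(\beta\gamma(k))$, where $\sigma(t)=1/(1+e^{-t})$. This gives the standard fixation probability [15]
$$\phi(\gamma)=\Big(\sum_{j=0}^{M-1}\exp\Big(-\beta\sum_{k=1}^{j}\gamma(k)\Big)\Big)^{-1}.\tag{3}$$

**Mutation and time ($t$):** As in [3], the population is mutation-limited: each contest finishes before the next mutant appears. Every site produces point mutants according to a Poisson process of rate $M$. A neutral site therefore changes in the resident at rate $1$, and an expected $mMt$ mutants appear by time $t$.

**Lemma 4.** *Suppose that the gain used at every event of a contest is within $\xi$ of a function $\gamma(k)$, where $\beta M\xi\le1/4$.*

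*(a) The fixation probability is within a factor $e^{\beta M\xi}$ of $\phi(\gamma)$.*

*(b) If some $k^*\in[0,M]$ has $(k-k^*)\gamma(k)\ge0$ for all $k$, the expected number of events is at most $2M^3$.*

*(c) If $|\gamma(k)|\le b$ for all $k$, the expected number of events is at most $8M^3e^{\beta bM}$.*

*Parts (b) and (c) hold from any starting value of $k$.*

*Proof.* Couple the successive changes of $k$ monotonically between the walks with gains $\gamma-\xi$ and $\gamma+\xi$. Each term of (3) changes by a factor of at most $e^{\beta M\xi}$, which proves (a).

Every event changes $k$ with probability at least $1/M$, so for the other parts it suffices to count changes. In (b), each change increases $(k-k^*)^2$ in expectation by at least $1-\beta M\xi\ge1/2$. This quantity never exceeds $M^2$.

In (c), put $\theta=\beta(b+\xi)$ and $V=e^{(\theta+1/M)k}$. Each change multiplies $V$ in expectation by at least
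$$\frac{\cosh(\theta/2+1/M)}{\cosh(\theta/2)}\ge1+\frac1{2M^2},$$
and $1\le V\le4e^{\beta bM}$. Optional stopping gives both bounds. □

## 3 Representation: latches, passwords and licences

The representation lets the resident's signal police the mutants. A mutant that would disturb the computation answers that signal incorrectly, and so loses while it is rare.

**Cells (val and lat):** A *cell* is a block of three sites. Its *value* is their majority. Its *latch* is $1$ if all three agree, and $0$ otherwise. Every point mutation in a cell changes exactly one of these two bits:

- In a latched cell, each of the three mutations unlatches it and keeps its value.
- In an unlatched cell, one mutation latches it and keeps its value. The other two change its value and leave it unlatched.

**Genome and body ($h_x$):** A genotype consists of the signal $z$, two *guess* sites $\ell_0,\ell_1$, two *registers* $R_0,R_1$ of $d$ cells each, and *memory* cells $K_0,K_1,\dots$. The values of the memory cells other than $K_0$ determine a Boolean function $h_x$, the *body*. Its encoding is given in Section 4.

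Let $p$ be the parity of the number of ones in $z$. The register $R_p$ is *active*, and the values of its cells form the *control state* $c\in\{0,1\}^d$. Any mutation in the signal exchanges the active and inactive registers.

**Controller (next):** A controller assigns to each state $c$:

- an *open* memory cell $o(c)$ and a requested latch $\lambda(c)$ for it;
- a memory cell $j(c)$ to read;
- a signal site $i(c)$ to flip;
- a successor state $\mathrm{next}(c,\mathrm{obs})$, depending on an observation defined below.

Part of $c$ is a counter modulo a power of two $N\ge4$. The function next always increments this counter.

**Password ($\chi$):** Define
$$\chi(x)=\ell_p\oplus\bigoplus_{K\in R_p}\mathrm{lat}(K)\oplus\bigoplus_{j\ne o(c)}\mathrm{lat}(K_j).\tag{4}$$
The body depends only on memory values, and the password does not depend on them. Hence **no point mutation changes both the body and the password**.

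The observation $\mathrm{obs}(x)$ consists of $z$, $\chi(x)$, and the value and latch of $K_{j(c)}$.

**Licences:** Let $x^i$ be $x$ with signal site $i$ flipped. Say that $x$ *licenses* $x^i$ if:

1. $i=i(c)$;
2. the open cell has latch $\lambda(c)$;
3. every cell of $R_{1-p}$ is latched, and their values spell $\mathrm{next}(c,\mathrm{obs}(x))$.

Two genotypes never license each other. Otherwise the counter in each register would exceed the counter in the other by one modulo $N$.

**Phenotype ($g_x$):** Set
$$g_x(u)=\begin{cases}
\chi(x)&\text{if }u=z(x),\\
\chi(x^i)&\text{if }u=z(x^i)\text{ and }x^i\text{ licenses }x,\\
1-\chi(x^i)&\text{if }u=z(x^i)\text{ and }x^i\text{ does not license }x,\\
h_x(u)&\text{otherwise.}
\end{cases}\tag{5}$$
Thus a signal mutant agrees with the resident on the resident's signal exactly when the resident licenses it. The definition uses no information about $D$ or $f$. Also,
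$$|w(g_x)-w(h_x)|\le(n+1)\kappa.\tag{6}$$

## 4 Learnable environments are easy for plain dynamics

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $A$ be a randomized algorithm that makes membership queries and fitness queries of tolerance $\tau$. Let $b,\epsilon,\delta\in(0,1/2]$ and $\beta>0$ be rational, and let $M\ge3$. Let the integer $P\ge C$ bound $n$, $M$, $\beta$, $1/\tau$, $1/\epsilon$, $1/\delta$, the running time of $A$, and the description lengths of $A$ and the parameters. Assume*
$$\beta b(M-2)\ge C\ln P.$$
*Then there are a development map computable in time $P^C$, with $m\le P^C$, and a time $T\le P^C$, for which the following holds.*

*Consider any environment and tolerance with $\kappa,\alpha\le P^{-C}$. Suppose that, however its queries are validly answered, $A$ outputs a circuit of fitness at least $v$ with probability at least $1/2$. Then from every initial genotype, the resident $x(t)$ of the plain dynamics satisfies*
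$$\Pr[w(g_{x(t)})\ge v-\epsilon]\ge1-\delta\qquad\text{for every }t\ge T.$$
*With probability at least $1-\delta$, at most $P^C$ birth-death events occur before time $T$.*

In the proof, constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $C$, which is chosen last. I first identify the mutations that can fix. I then show that they execute the controller, and finally program the controller to run $A$.

**Ideal gains:** The *ideal gain* is (2) with bodies in place of phenotypes in the abiotic term. By (6), the gain used by selection is within
$$\xi=2\alpha+2(n+1)\kappa$$
of the ideal gain. For large $C$ we have $\beta M\xi\le1/4$, so Lemma 4 applies.

Put $\Lambda=\beta(1-b)(M-1)$, so that $1\le\Lambda\le P^2$. Let $r(\Delta)$ be $M$ times the fixation probability for the constant gain $(1-b)\Delta$. By (3), $r$ is increasing and
$$r(0)=1,\qquad r(\Delta)/r(-\Delta)=e^{\Lambda\Delta}.\tag{7}$$

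Call $x$ *sound* if $\chi(x)=f(z(x))$, that is, if $G_{xx}=1$.

**Proposition 6.** *Let $y$ be a point mutant of a sound resident $x$. Under ideal gains:*

1. *If the signal and password are unchanged, $y$ replaces $x$ at rate $r(w(h_y)-w(h_x))$.*
2. *If $x$ licenses $y$ and $y$ is sound, $y$ replaces $x$ at a rate in $[1,M]$ that does not depend on $x$ or $y$.*
3. *In every other case, the fixation probability is at most $e^{-\beta b(M-2)/4}$.*

*All of these contests satisfy the hypothesis of Lemma 4(b).*

*Proof.* In case 1, all four entries of the game are $1$, so $\Gamma=0$. In every other case the body is unchanged, so the ideal gain is $b\Gamma(k)/(M-1)$. If $x$ licenses $y$, then $y$ does not license $x$, and (5) gives $G_{yx}=1$ and $G_{xy}=1-G_{yy}$. The possibilities are:

| Mutation | $(G_{xx},G_{xy},G_{yx},G_{yy})$ | $\Gamma(k)$ |
|---|---|---|
| signal, licensed, $y$ sound | $(1,0,1,1)$ | $k$ |
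| signal, licensed, $y$ unsound | $(1,1,1,0)$ | $-(k-1)$ |
| outside the signal, password changed | $(1,1,0,0)$ | $-(M-1)$ |
| signal, not licensed | $(1,*,0,*)$ | at most $2k-M$ |

The first row has positive gain, so $\phi\ge1/M$. In each other row,
$$\sum_{k=1}^{j}\Gamma(k)\le-(M-1)(M-2)/4$$
for some $j$. Take $j=M-1$ in the second and third rows, and $j=\lfloor M/2\rfloor$ in the fourth. Keeping only this term of (3) proves case 3.

In the fourth row, $\Gamma$ is linear with slope $1+G_{yy}-G_{xy}\ge0$. In all other cases the gain does not change sign. So a suitable $k^*$ always exists. □

The game in the first row also drives the head mutations in Kaznatcheev's analysis [3, Equation 16].

**The ideal chain and its ticks:** The *ideal chain* is the continuous-time Markov chain on sound genotypes with only the transitions in cases 1 and 2. A transition of the second kind is a *tick*.

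**Proposition 7.** *From any state of the ideal chain, a tick occurs within two time units with probability at least $2^{-O(d)}$. After the first tick, the following hold.*

1. *The control state $c$ is constant between ticks.*
2. *A memory cell that is not open keeps its latch. If it is latched, it also keeps its value.*
3. *Each tick flips signal site $i(c)$, leaves the open cell with latch $\lambda(c)$, and changes the control state to $\mathrm{next}(c,\mathrm{obs})$. The password in this observation equals $f(z)$ for the observed signal $z$.*

*Proof.* Run the chain with ticks suppressed, and keep an independent Poisson clock at the tick rate. The first tick is the first ring of this clock at which a tick is enabled.

Give each site of the active register a rate-one clock, at whose rings it flips if this preserves the password. With probability $e^{-6d}$, none of these clocks rings during $[0,2]$. Condition on this event, so that $c$ is fixed.

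The sites of $R_{1-p}$ and the guess $\ell_{1-p}$ affect neither the body nor the password. They flip at rate one, independently of each other and of the memory. The open cell unlatches at rate $3$ and latches at rate $1$. With probability $\Omega(1)$, it has latch $\lambda(c)$ throughout $[1,2]$.

Fix such a memory trajectory. The read cell has four possible pairs of value and latch, so one observation holds for at least a quarter of $[1,2]$. For this observation, one setting of $R_{1-p}$ gives a licence, and one value of $\ell_{1-p}$ then makes the licensed mutant sound. These $3d+1$ sites hold the required values throughout $[1,2]$ with probability $2^{-O(d)}$. In that case a tick occurs with probability at least $1-e^{-1/4}$.

After a tick, every cell of the active register is latched. A mutation there would preserve $c$ and change exactly one term of (4), so it is not a transition. This proves statement 1. A change in the latch of a non-open memory cell also changes exactly one term of (4), which proves statement 2. Statement 3 follows from the definitions of licence and soundness. □

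**Shaking a cell:** To *shake* a memory cell, the controller keeps it open for $2P$ steps and requests latches $0,1,0,1,\dots,0,1$. It ignores its observations during these steps. Shaking will supply random bits, writing and measurement.

**Proposition 8.** *Suppose that all memory cells other than $K_0$ are latched when a shake of one of them begins. Let $h^0$ and $h^1$ be the bodies corresponding to its two values. The shake ends with these cells latched and the values of the others unchanged. Conditional on the past, the shaken cell ends with value $1$ with probability within $3^{-P}$ of*
$$\sigma\big(\Lambda(w(h^1)-w(h^0))\big).$$

*Proof.* The first claim follows from Proposition 7. For the second, describe the shaken cell by its value and latch. During the shake, its value affects no password, no licence and no rate other than the rate at which that value changes. So we may condition on the whole trajectory of everything else.

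Put $\Delta=w(h^1)-w(h^0)$. The value is then a two-state chain with rates $2r(\Delta)$ and $2r(-\Delta)$, run for the total time $U$ during which the cell is unlatched. By (7), its stationary probability of $1$ is $\sigma(\Lambda\Delta)$. Since $r(\Delta)+r(-\Delta)\ge1$, its final distance from stationarity is at most $e^{-2U}$.

After each of the $P$ ticks that request latch $0$, the cell stays unlatched for an independent exponential time of mean one. No tick can occur during that time. Hence $\mathbb E\,e^{-2U}\le3^{-P}$. □

**Computation and membership queries:** Shaking a cell that does not affect the body gives a fair coin, up to error $3^{-P}$. To write to such a cell, the controller shakes and reads it until it has the desired value, giving up after $P$ attempts. Unless stated otherwise, a step opens the unused cell $K_0$ and flips signal site $1$.

The controller can therefore simulate a randomized Turing machine with its work tape in memory. For a computation of length $P^{O(1)}$, the machine's state, head position and loop counters take $O(\log P)$ bits of control state.

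To query a string $q$ on the tape, the controller reads $q_i$ for $i=2,\dots,n$ and flips $z_i$ whenever the two differ. It then stores $q_1$ and takes two steps. At one of them $z=q$, and the observed password is $f(q)$.

**Encoding the body:** The memory contains the work tape, a *selector* cell and two *slots*. I pad it to have more than $P^4$ cells.

Each slot has $L=\lceil\Lambda\rceil+1$ fields of size $P^{O(1)}$. A field encodes a circuit with outputs in $\{0,1,\text{pass}\}$, or else counts as empty. The nonempty fields form a list. A list answers a challenge with its first output other than pass, or with $0$ if there is none.

The body is the function computed by the slot that the selector names. The other slot is *silent*, so it can be rewritten without changing the body.

To *offer* a list, write it in the silent slot and shake the selector until that list is expressed, giving up after $P$ shakes. Suppose that the offered list has fitness at least $w(h_x)-1/\Lambda$. Since $\sigma(-1)>1/4$, Proposition 8 shows that it is accepted except with probability $P^{O(1)}e^{-\Omega(P)}$.

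**Fitness queries:** Replace $\tau$ by $\min(\tau,\epsilon/8)$. Let $\eta=2^{-a}$ be the largest power of two not exceeding $\min(1/(2\Lambda),\epsilon/8)$. Suppose that the expressed list $h$ has fewer than $L$ entries, and that we want to estimate $w(g)$.

Choose a uniformly random affine map $H:\mathbb F_2^n\to\mathbb F_2^a$, and let $S=H^{-1}(0)$. The events $u\in S$ are pairwise independent and have probability $\eta$.

The *probe* $h_g$ equals $g$ on $S$ and $h$ elsewhere. It is obtained by putting one entry at the front of the list. Let $\Delta_g=w(h_g)-w(h)$, and define $\Delta_{1-g}$ in the same way. Then
$$\Delta_g-\Delta_{1-g}=\sum_{u\in S}D(u)\big(2\cdot\mathbf 1[g(u)=f(u)]-1\big).$$
This sum has mean $\eta(2w(g)-1)$, and $D(S)$ has mean $\eta$. Both have variance at most $\eta\sum_uD(u)^2\le\eta\kappa$. By Chebyshev's inequality, except with probability $P^{O(1)}\kappa$,
$$D(S)\le2\eta,\qquad\big|\Delta_g-\Delta_{1-g}-\eta(2w(g)-1)\big|\le\eta\tau.\tag{8}$$

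Assume (8), so that $|\Lambda\Delta_g|\le1$. Write $h_g$ in the silent slot and shake the selector $P^{O(1)}$ times, counting how often the probe ends up expressed. By Proposition 8 and Hoeffding's inequality, this estimates $\sigma(\Lambda\Delta_g)$ to within $\Lambda\eta\tau/30$, except with probability $P^{O(1)}e^{-\Omega(P)}$.

The estimate and the true value both lie in $[1/4,3/4]$, where $\sigma^{-1}$ has derivative below $6$. So we obtain $\Delta_g$ to within $\eta\tau/2$, with room for rounding. Now shake until $h$ is expressed again, giving up after $P$ attempts. Each attempt succeeds with probability at least $1/4$.

Repeat this for $1-g$. By (8), the two estimates give $w(g)$ to within $\tau$. Throughout the query, the body has fitness at least $w(h)-2\eta\ge w(h)-\epsilon/4$.

**The program:** Whenever the counter wraps to zero, next resets the rest of the control state and begins the following *cycle*.

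1. Read the latch of each memory cell other than $K_0$. If it is $0$, open the cell and request latch $1$. Then clear the work tape.
2. If the expressed list has $L$ entries, offer in turn each list obtained by deleting one entry. Stop at the first acceptance.
3. Run $A$ independently $P$ times, answering its queries as above. Estimate the fitness of each output and keep the best.
4. Offer this output as a list with one entry. Idle until the counter wraps.

All loops are capped, and the controller idles on malformed states. The work in a cycle therefore takes $P^{O(1)}$ ticks, whatever the memory contains. Choose $N=P^{O(1)}$ above this bound. Then $d=O(\log P)$ and $m=P^{O(1)}$, and (5) is computable in time $P^{O(1)}$.

Call the memory *good* if all its cells other than $K_0$ are latched, and the expressed list has fewer than $L$ entries and fitness at least $v-\epsilon/4$.

**Proposition 9.** *Conditional on the past at the start of a cycle, the following hold except with probability $P^{O(1)}(\kappa+e^{-\Omega(P)})$. The cycle ends with good memory. If it also began with good memory, the body has fitness at least $v-\epsilon/2$ throughout.*

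*Proof.* Step 1 establishes the hypothesis of Proposition 8, and later operations preserve it. A cycle contains $P^{O(1)}$ writes, offers and queries. We may therefore assume that all of them behave as described.

In a full list, the sets of challenges decided by different entries are disjoint. Deleting some entry thus loses at most $1/L\le1/\Lambda$ in fitness. So step 2 ends with fewer than $L$ entries, which leaves room for probes.

Except with probability $2^{-P}$, one run of $A$ has fitness at least $v$. The chosen output then has fitness at least $v-\epsilon/4$. If it is at least as fit as the expressed list, it is accepted. Otherwise both lists have fitness at least $v-\epsilon/4$. In either case the memory ends up good.

If the memory began good, steps 1 and 2 do not change the body. Every later body in the cycle is the original list, a probe of it, or the chosen output. Each has fitness at least $v-\epsilon/2$. □

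*Proof of Theorem 5.* It remains to transfer the analysis to the actual dynamics.

**Becoming sound:** Suppose that the resident is unsound. Every non-open memory cell has a site whose mutation changes the password and preserves the body. Such a mutant is sound and has ideal gain $b$. By Lemma 4(a), it replaces the resident at rate at least $1/2$.

There are at least $P^4$ such sites, while signal mutants appear at total rate $nM\le P^2$. So, except with probability $O(P^{-2})$, the resident becomes sound by time $1$ and before any signal mutant appears.

**Running the ideal chain:** Start the ideal chain at this sound resident. It finishes a complete cycle within $2N+1$ ticks. By Proposition 7 and Markov's inequality, this happens before some $T=P^{O(1)}$, except with probability $P^{-2}$.

Ticks occur at rate at most $M$, so the expected number of cycles begun by time $T$ is at most $MT$. By Proposition 9, the probability that any of them fails is at most $P^{O(1)}(\kappa+e^{-\Omega(P)})$. If none fails, the body at time $T$ has fitness at least $v-\epsilon/2$. By (6), the phenotype then has fitness at least $v-\epsilon$.

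**Coupling:** Give the actual and ideal processes the same mutant arrivals. By Lemma 4(a) and Proposition 6, while their residents agree, the outcomes of a contest can be coupled to differ with probability at most
$$2\beta M\xi+2e^{-\beta b(M-2)/4}\le P^{O(1)-C/4}.$$
The expected number of contests is $mMT=P^{O(1)}$. For large $C$, all the failure probabilities above sum to at most $1/(2P)\le\delta/2$.

This proves the claim at time $T$ from every initial genotype. For a later time $t$, apply it from the resident at time $t-T$.

**Birth-death events:** Until one of the failures above occurs, every contest has either a constant ideal gain or a sound resident. Lemma 4(b) applies to all of them. Their expected total length is at most $2M^3\cdot mMT$, and Markov's inequality finishes the proof. □

*Proof of Theorem 1.* The equivalence is Proposition 3. For the second half, let $A$ learn the diffuse family with error $\epsilon/2$ and success probability at least $1/2$. We use Theorem 5 with accuracy $\epsilon/2$ and failure probability $1/2$. Choose $P$ polynomial in $n$, the size of $f$, $1/\epsilon$, $1/b$ and $1/\beta$, and large enough that
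$$M=2+\lceil C\ln P/(\beta b)\rceil\le P.$$

If $2^{-cn}\le P^{-C}$, Theorem 5 applies. From any genotype, an adapted resident appears by time $T$ with probability at least $1/2$. Every contest has polynomial expected length, even from an unsound resident. Outside the signal this follows from Lemma 4(b). In the signal it follows from Lemma 4(c), because $\beta bM=O(\log P)$.

If $2^{-cn}>P^{-C}$, then $2^n$ is polynomial in $P$. Let the genome consist of the signal and the truth table of the phenotype. All gains are now constant in $k$, so Lemma 4(b) bounds every contest. Choose a polynomial $M$ such that
$$2Me^{-\beta(M-1)\epsilon2^{-n-1}}\le2^{-n}/8,$$
and take $\alpha\le1/(8\beta M)$. An entry $u$ with $D(u)\ge\epsilon2^{-n}$ is corrected at rate at least $1/2$ and spoiled at rate at most $2^{-n}/8$. It is wrong at time $t$ with probability at most $e^{-t/2}+2^{-n}/4$. At $t=2(n+2)$, all such entries are right with probability at least $1/2$. The remaining entries have total mass at most $\epsilon$.

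In both cases, the expected number of birth-death events needed to reach an adapted resident is polynomial from every state, including one in mid-contest. Applying Markov's inequality to $\lceil\log_2(1/\delta)\rceil$ successive blocks of events reduces the failure probability to $\delta$. □

*Proof of Corollary 2.* Labelled examples simulate fitness queries by averaging. A sampler for $D$ together with membership queries simulates labelled examples. So CSQ + MQ and PAC + MQ coincide over $D$.

The uniform distribution is samplable and diffuse. A parity is determined by its values on the $n$ unit vectors, and the other three classes are learnable by [4–6]. □

## 5 Hard environments: hidden lines and frequent challenges

When the distribution is unknown, a population may not know which challenges to shed. The example below uses lines over a finite field. Feldman [16, Section 7.2] used this class to separate distribution-independent from distribution-specific statistical query learning.

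**Line environments ($D_s,f_s$):** Let $n$ be even and $Q=2^{n/2}$, and identify challenges with $\mathbb F_Q^2$. A string $s\in\{0,1\}^n$ encodes the slope and intercept of a line. Let $f_s$ be the indicator of that line. Let $D_s$ be the equal mixture of the uniform distributions on the line and on the plane. This family is diffuse.

**Proposition 10.** *The line environments are PAC-learnable but are not adaptable-to under extended algorithmic Darwinism.*

*Proof.* At least half of all examples are positive, and two distinct positive examples determine the line. This gives a PAC learner.

Fix a phenotype $g$, with mean $\mu$ on the plane and mean $\mu_s$ on the line. The line covers a fraction $1/Q$ of the plane, so
$$\Big|w(g)-\frac12-\frac{\mu_s-\mu}{2}\Big|\le\frac1{2Q}.$$
For uniformly random $s$, the heights of the line at distinct horizontal positions are uniform and pairwise independent. Hence $\mu_s$ has mean $\mu$ and variance at most $1/(4Q)$. For $\tau\ge1/Q$ it follows that
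$$\Pr_s\big[|w(g)-1/2|>\tau\big]\le\frac1{4Q\tau^2}.\tag{9}$$
Also, each fixed challenge lies on the line with probability $1/Q$.

Answer all of a learner's fitness queries with $1/2$ and all its membership queries with $0$. Its queries and output are then independent of $s$. If it makes polynomially many queries of inverse-polynomial tolerance, then with probability $1-o(1)$ all answers are valid and its output has fitness $1/2+o(1)$. Proposition 3 completes the proof. □

**Proposition 11.** *Theorem 5 is false without its bound on $\kappa$.*

*Proof.* Fix $2n$ distinct *marked* points $a_{i,e}$, for $i\in[n]$ and $e\in\{0,1\}$. Let $D'_s$ be $D_s/2$ plus mass $1/(3n)$ at each $a_{i,s_i}$ and mass $1/(6n)$ at each $a_{i,1-s_i}$. Changing a phenotype at one point changes its fitness by that point's mass. So, for large $n$, fitness queries recover $s$ in the environment $(D'_s,f_s)$.

Take $b=1/(100n)$, $\beta=1$, $M=n^2$, $\epsilon=1/(10n)$ and $\delta=1/2$, and suppose that the conclusion of Theorem 5 holds with $v=1$. Call a genotype *clean* if it answers $0$ at every marked point. A clean genotype exists, because any genotype adapted to a line that misses the marked points is clean. Start at a fixed clean genotype and choose $s$ uniformly.

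Consider a reference process that discards all unclean mutants. It runs the other contests as if both types had abiotic fitness $3/4$ and both signals had label $0$. This process is independent of $s$ and meets an expected polynomial number of genotypes by time $T$.

With probability $1-o(1)$, the line misses all their signals and all marked points. By (9), we may also assume that all their fitnesses under $D_s$ are within $\min(\alpha,n^{-2})$ of $1/2$. The reference fitnesses of clean types are then valid within the tolerance. Each unclean mutant has true gain at most
$$-(1-b)\Big(\frac1{6n}-\frac1{n^2}\Big)+b\le-\frac1{10n},$$
so it fixes with probability $e^{-\Omega(n)}$.

For a valid choice of errors, the actual process therefore follows the reference process with probability $1-o(1)$. Its fitness stays at $3/4+o(1)$, a contradiction. □

## 6 Discussion

Kaznatcheev's separation is one instance of a general equivalence. Over samplable distributions, the membership-query upper bound that he identified is attained. If the distribution is also diffuse, it is attained without directed mutation or a prepared initial state.

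**What ecology supplies:** Shedding plays two roles in the proof. It gives one chosen challenge enough weight for selection to detect its label. It also lets $y$ replace $x$, but not the reverse, even though their monomorphic populations have the same ideal fitness. With symmetric mutation and exact frequency-independent fitness, the mutation-limited Moran chain is reversible [11], so it cannot be driven around a cycle. Here, one-way replacements drive a clock indefinitely.

**Changing and imperfect environments:** Theorem 5 holds from every genotype. It therefore also gives re-adaptation within time $T$ after an arbitrary jump to another environment in the family. Nor does it require $f$ to lie in a prescribed class. For example, the Goldreich–Levin algorithm [17] uses membership queries to find the large Fourier coefficients of any Boolean function in polynomial time. With it, a population facing the uniform distribution comes within $\epsilon$ of the best parity for any ideal function.

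**The cost of generality:** The development map is engineered, and the polynomial is large. For Parity alone, the representation in [3] is far more natural, and I do not claim to improve its $O(n^7)$ running time. The hardness results also rely on worst-case errors within the tolerance. Two questions remain open. The first is whether natural representations can reach families such as decision trees. The second is whether plain dynamics can handle all learnable non-diffuse families when $b$, $\beta$ and $M$ may be chosen to suit the family.
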